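# How many regions can a teleportation sampler remember? A sharp threshold for the multi-region Kick-Kac algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kick-Kac teleportation sampler of Douc, Durmus, Enfroy and Olsson stores its last state in a critical region, and resumes a local Markov chain from that state whenever the base kernel proposes a move into the region. This paper studies the sampler with countably many regions, each having its own stored state. We show that it always has an invariant probability measure with the target as a marginal. With infinitely many regions, however, its consistency is subject to a sharp threshold. Suppose that the base kernel is reversible, that the sampler with exact local draws has spectral gap at least $\gamma$, where $\gamma\le0.7$, and that the local kernels satisfy Doeblin's condition with constant $\epsilon$. Initialize the stored states by independent exact draws. Then the strong law of large numbers holds for every such sampler if and only if $\gamma>(1-\sqrt\epsilon)^2/(1+\epsilon)$. Below the threshold, the sampler may leave every region forever, although all its ingredients are geometrically ergodic. Finally, the same inequality yields a weak law for non-reversible kernels that contract in $L^2$.

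## 1. Introduction

This work asks whether the *Kick-Kac teleportation* (KKT) process of Douc, Durmus, Enfroy and Olsson [7] remains valid when it keeps a memory of many regions instead of one. Let $\pi$ be a target distribution, $P$ a $\pi$-invariant base kernel and $\mathsf C$ a critical region. The KKT process follows $P$ until a candidate falls in $\mathsf C$. It then throws the candidate away, returns to the last state it occupied in $\mathsf C$, and makes one step from there with a kernel that preserves $\pi(\cdot\mid\mathsf C)$. We call this stored state a *bookmark*. The method is justified by Kac's formula,

$$
\pi(f)=\int_{\mathsf C}\pi(\mathrm dx)\,\mathbb E^P_x\Big[\sum_{k=0}^{\sigma_{\mathsf C}-1}f(X_k)\Big],
$$

where $\sigma_{\mathsf C}$ is the return time to $\mathsf C$.

A kernel that mixes well on all of $\mathsf C$ may be as hard to find as a good sampler for $\pi$. It is therefore natural to cut $\mathsf C$ into regions $\mathsf C_i$, such as cubes, density shells or the models of a trans-dimensional problem [9], and to give each region its own kernel $Q_i$ and its own bookmark. The weights $\pi(\mathsf C_i)$ need not be known. But the regions now interact: the bookmark of one region influences which region is visited next, and hence how soon that same bookmark is updated again.

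This feedback never destroys invariance, and with finitely many regions it does not affect consistency. With infinitely many regions it can drive the sampler to infinity. Our main result locates the transition. If $\gamma$ is the spectral gap of the sampler with exact local draws and $\epsilon$ is the Doeblin constant of the local kernels, the critical gap is

$$
\gamma_c(\epsilon):=\frac{(1-\sqrt\epsilon)^2}{1+\epsilon}. \tag{1.1}
$$

For example, let each local kernel refresh completely with probability $1/4$, and let the initial bookmarks be independent exact draws. A reversible base kernel with gap larger than $1/5$ then gives a consistent sampler for every choice of regions. For any smaller value of $\gamma$, there is a sampler that almost surely visits each region only finitely often.

Running one chain per stratum is an established idea in Markov chain Monte Carlo. In [6], for instance, the weights of the strata are recovered from an eigenvector problem. The closest relatives of our process, however, are the random walks with hidden local memory of Chan, Greco, Levine and Li [5], and the locally Markov walks of Kaiser, Levine and Sava-Huss [11]. The former paper constructs stationary environments on Cayley graphs from spanning forests. The latter expresses the stationary law on a finite graph through spanning unicycles. Recurrence criteria are known for special geometries, notably Markovian cookie stacks on $\mathbb Z$ [12] and rotor walks on trees [2]. It is also known that a rotor walk can be transient when the corresponding Markov chain is recurrent [10]. We know of no earlier sharp criterion for correct occupation frequencies that involves only mixing constants and no geometry. Our proof treats the memory as a bounded distortion of the transition probabilities. In this respect it is related to biased random walks [3] and to the robustness of expanders [13], although the models and conclusions there are different.

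In this paper, we

- construct an invariant probability measure with marginal $\pi$, on a general state space and for countably many regions;
- prove a strong law of large numbers above the threshold (1.1), through an occupation bound whose constants do not depend on the regions;
- construct counterexamples at and below the threshold;
- prove a weak law under the same inequality for kernels that need be neither reversible nor uniformly ergodic.

### Outline of the paper and the results

Section 2 defines the process and establishes invariance (Theorem 2.1). Section 3 shows that consistency can fail only through a loss of mass. In particular, it holds for finitely many regions and under the invariant law (Theorem 3.2).

Section 4 contains the main results. Theorem 4.1 gives the strong law when $\gamma>\gamma_c(\epsilon)$, and Theorem 4.2 gives counterexamples when $\gamma\le\gamma_c(\epsilon)$. Theorem 4.1 assumes $\epsilon\ge1/44$, which is automatic when $\gamma\le0.7$. We do not know whether this restriction can be removed.

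Section 5 treats non-reversible kernels, with no restriction on $\epsilon$. Two technical lemmas are deferred to Appendix A.

## 2. The multi-region teleportation process

Let $(\mathsf E,\mathcal E)$ be a standard Borel space and $\pi$ a probability measure on it. Let $(\mathsf C_i)_{i\in I}$ be a finite or countable family of disjoint measurable sets with $m_i:=\pi(\mathsf C_i)>0$. Put

$$
\pi_i:=\pi(\cdot\mid\mathsf C_i),\qquad \mathsf C_J:=\bigcup_{i\in J}\mathsf C_i\quad(J\subset I),\qquad \mathsf C:=\mathsf C_I .
$$

The regions need not cover $\mathsf E$. For a Markov kernel $P$, we write $\mathbb P^P_\mu$ and $\mathbb E^P_\mu$ for the law and expectation of the canonical chain $(X_k)$ started from $\mu$, and we set $\sigma_{\mathsf A}:=\inf\{k\ge1:X_k\in\mathsf A\}$.

### 2.1. The memoryless process

**(A1)** The kernel $P$ leaves $\pi$ invariant, $\mathbb P^P_x(\sigma_{\mathsf C}<\infty)>0$ for $\pi$-almost all $x$, and the matrix $p(i,j):=\mathbb P^P_{\pi_i}(X_{\sigma_{\mathsf C}}\in\mathsf C_j)$ is irreducible.

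Under (A1), Kac's theorem in the form of [7, Theorem 2.1 and Lemma 2.2] states that $\mathbb P^P_\pi(\sigma_{\mathsf C}<\infty)=1$ and that, for $f\ge0$,

$$
\pi(f)=\sum_{i\in I}m_i\,\mathbb E^P_{\pi_i}\Big[\sum_{k=0}^{\sigma_{\mathsf C}-1}f(X_k)\Big]
=\sum_{i\in I}m_i\,\mathbb E^P_{\pi_i}\Big[\sum_{k=1}^{\sigma_{\mathsf C}}f(X_k)\Big]. \tag{2.1}
$$

Taking $f=\mathbf 1_{\mathsf C_j}$ gives $mp=m$, so $p$ is positive recurrent.

Define $\Pi(x,\cdot):=\pi_i$ for $x\in\mathsf C_i$ and $\Pi(x,\cdot):=\delta_x$ for $x\notin\mathsf C$. This kernel is the conditional expectation under $\pi$ given the $\sigma$-field

$$
\mathcal G:=\{\mathsf A\in\mathcal E:\ \mathsf A\cap\mathsf C_i\in\{\emptyset,\mathsf C_i\}\text{ for all }i\}.
$$

The *memoryless process* has kernel $S:=P\Pi$, which leaves $\pi$ invariant. The successive regions it enters form a Markov chain with matrix $p$.

### 2.2. The process with bookmarks

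**(A2)** For each $i\in I$, $Q_i$ is a Markov kernel on $\mathsf C_i$ leaving $\pi_i$ invariant.

> **Algorithm 1** (the multi-region KKT process).
> Draw $Y_0\in\mathsf E$ and bookmarks $Z_0=(Z_0^i)_{i\in I}\in\prod_i\mathsf C_i$. For $k\ge1$:
>
> 1. Draw $Y_k^\star\sim P(Y_{k-1},\cdot)$.
> 2. If $Y_k^\star\notin\mathsf C$, set $(Y_k,Z_k)\leftarrow(Y_k^\star,Z_{k-1})$.
> 3. If $Y_k^\star\in\mathsf C_i$, draw $Z_k^i\sim Q_i(Z_{k-1}^i,\cdot)$, keep the other bookmarks, and set $Y_k\leftarrow Z_k^i$.

For a single region, this is [7, Algorithm 2]. The pair $(Y_k,Z_k)$ is a Markov chain with kernel

$$
Rh(y,z)=\int_{\mathsf C^c}P(y,\mathrm dy')\,h(y',z)+\sum_{i\in I}P(y,\mathsf C_i)\int Q_i(z^i,\mathrm dx)\,h(x,z^{i\leftarrow x}),
$$

where $z^{i\leftarrow x}$ is $z$ with its $i$th coordinate replaced by $x$.

Let $(X_k)_{k\in\mathbb Z}$ be a stationary chain with kernel $S$ and marginal $\pi$. It visits each region infinitely often in the future and hence, by stationarity, in the past. Let $\zeta_k^i$ be its most recent state in $\mathsf C_i$ at times $\le k$, and let $\check\pi$ be the law of $(X_0,\zeta_0)$. The first marginal of $\check\pi$ is $\pi$, and $\check\pi$ does not depend on the kernels $Q_i$.

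**Theorem 2.1.** *Assume (A1) and (A2). Then $\check\pi R=\check\pi$.*

For finite graphs, the corresponding result is [11, Proposition 3.4], and last-exit trees go back to [1]. We use the Markov chain tree theorem [1] in the following form. If $M$ is a stochastic matrix on a finite set $J$, then the vector $t_j=\sum_\tau\prod_{l\ne j}M(l,\tau(l))$ satisfies $tM=t$. The sum runs over the spanning trees of $J$ oriented toward $j$, and $\tau(l)$ is the successor of $l$.

For finite $J\subset I$, $j\in J$ and $z\in\prod_{l\in J}\mathsf C_l$, define

$$
H(x,j):=\mathbb P_x^S\big(X_{\sigma_{\mathsf C_J}}\in\mathsf C_j\big),\qquad 
t_j(z):=\sum_\tau\prod_{l\in J\setminus\{j\}}H(z^l,\tau(l)).
$$

The essential point is that $t_j(z)$ does not depend on $z^j$.

**Lemma 2.2.** *Assume (A1). There is $c_J>0$ such that, for every $j\in J$,*

$$
\mathbb P\big(X_1\in\mathsf C_j,\ (\zeta_0^l)_{l\in J}\in\mathrm dz\big)=c_J\,t_j(z)\prod_{l\in J}\pi_l(\mathrm dz^l). \tag{2.2}
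$$

*Proof.* Let $\Gamma$ be the kernel on $J\times\prod_{l\in J}\mathsf C_l$ which, from $(j,z)$, replaces $z^j$ by a draw $x\sim\pi_j$ and then draws a new index from $H(x,\cdot)$.

At each time $k$ with $X_{k+1}\in\mathsf C_J$, record the index of the region containing $X_{k+1}$ together with $(\zeta_k^l)_{l\in J}$. Successive records evolve according to $\Gamma$. The first-return map of a measure-preserving transformation preserves the restricted measure. Applying this to the event $\{X_1\in\mathsf C_J\}$ shows that the left-hand side of (2.2) is $\Gamma$-invariant.

The measure $t_j(z)\prod_l\pi_l(\mathrm dz^l)$ is also $\Gamma$-invariant. Redrawing $z^j$ preserves it because $t_j$ does not depend on $z^j$. Redrawing the index preserves it by the tree theorem for $M(j,l)=H(z^j,l)$, a matrix that is stochastic for almost all $z$. Its total mass is the sum of the tree weights of $\bar H(j,l):=\int\pi_j(\mathrm dx)H(x,l)$. This is positive because $\bar H$, being the chain $p$ watched on $J$, is irreducible.

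Finally, $\Gamma$ has only one invariant probability measure. Indeed, the index evolves as a Markov chain with matrix $\bar H$, so any two invariant laws have the same index marginal. Two stationary copies can thus be started from the same index and run with the same draws. They coincide once every coordinate has been redrawn. ∎

*Proof of Theorem 2.1.* Apply Lemma 2.2 to every finite $J$ containing $i$. It shows that, conditionally on $X_1\in\mathsf C_i$, the variable $\zeta_0^i$ has law $\pi_i$ and is independent of $(\zeta_0^l)_{l\ne i}$.

Let $R_0$ be the kernel $R$ with $Q_i(x,\cdot)=\pi_i$ for all $i$. The stationary chain $(X_k,\zeta_k)$ has kernel $R_0$, so $\check\pi R_0=\check\pi$. For bounded $h$,

$$
\check\pi Rh-\check\pi R_0h=\sum_{i\in I}\mathbb E\Big[\mathbf 1_{\mathsf C_i}(X_1)\int\{Q_i(\zeta_0^i,\mathrm dx)-\pi_i(\mathrm dx)\}\,h(x,\zeta_0^{i\leftarrow x})\Big].
$$

By (A2), each term vanishes on integrating out $\zeta_0^i$. ∎

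## 3. A law of large numbers for the multi-region process

Write $\mathbb P_\xi$ for the law of Algorithm 1 when $(Y_0,Z_0)\sim\xi$, and put $T_n(\mathsf A):=\sum_{k<n}\mathbf 1_{\mathsf A}(Y_k)$. We say that the *strong law* holds under $\xi$ if, for every bounded measurable $f$,

$$
\lim_{n\to\infty}n^{-1}\sum_{k=0}^{n-1}f(Y_k)=\pi(f)\qquad\mathbb P_\xi\text{-a.s.} \tag{3.1}
$$

Throughout this section we assume (A1), (A2) and that each stationary $Q_i$-chain is ergodic. We also assume that the laws of $Y_0$ and of each $Z_0^i$ are absolutely continuous with respect to $\pi$. This holds for $\xi=\check\pi$.

We use a stack representation, as in [14]. For each $i$, run a $Q_i$-chain $Z^i(1),Z^i(2),\dots$ from $Z^i(0)=Z_0^i$. Attach to each $Z^i(l)$, $l\ge1$, a conditionally independent *excursion* $(X_0,\dots,X_{\sigma_{\mathsf C}-1})$ of $P$ started there. Its *destination* is the region containing $X_{\sigma_{\mathsf C}}$. After an almost surely finite initial segment, the sampler repeatedly outputs the next unused excursion of the current region and moves on to its destination.

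The law of each stack is absolutely continuous with respect to that of a stationary ergodic sequence, so Birkhoff's theorem applies along it. For finite $J\subset I$, let $\Sigma_n^J(f)$ be the sum of $f(Y_k)$ over the times $k<n$ that belong to excursions from the stacks in $J$. Let $\pi^J(f)$ be the first sum in (2.1), restricted to $i\in J$.

**Proposition 3.1.** *Almost surely, either every region is visited finitely often, or every region is visited infinitely often. Fix $i_0\in I$, a finite set $J$ and a bounded function $f$. In the second case, almost surely,*

$$
\Sigma_n^J(f)/T_n(\mathsf C_{i_0})\longrightarrow\pi^J(f)/m_{i_0}. \tag{3.2}
$$

In the first case we say that the sampler *escapes*. The dichotomy is familiar for rotor and stack walks [4, 10].

*Proof.* If $\mathsf C_i$ is visited infinitely often, its whole stack is used. Then so is the stack of every $j$ with $p(i,j)>0$, and irreducibility gives the dichotomy.

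In the second case, counting the completed excursions with destination $j$ gives, for every finite $J'$,

$$
T_n(\mathsf C_j)\ge\sum_{i\in J'}T_n(\mathsf C_i)\{p(i,j)+o(1)\}.
$$

Hence every limit point $u\in[0,\infty]^I$ of $(T_n(\mathsf C_i)/T_n(\mathsf C_{i_0}))_{i\in I}$ satisfies $u\ge up$ and $u_{i_0}=1$. By irreducibility $u$ is finite. The function $u_i/m_i$ is nonnegative and superharmonic for the time reversal of $p$, which is recurrent, so it is constant. Thus $T_n(\mathsf C_i)/T_n(\mathsf C_{i_0})\to m_i/m_{i_0}$. Birkhoff's theorem along the finitely many stacks in $J$ now gives (3.2). ∎

**Theorem 3.2.** *The strong law holds in each of the following cases:*

*(a) $I$ is finite;*

*(b) $\xi=\check\pi$;*

*(c) there are $K,\eta>0$ such that, for each $\mathsf A\in\mathcal G$, $\limsup_nT_n(\mathsf A)/n\le K\pi(\mathsf A)^\eta$ almost surely.*

*If (c) holds with $\mathbb E_\xi T_n(\mathsf A)$ in place of $T_n(\mathsf A)$, then the convergence (3.1) holds in $L^1(\mathbb P_\xi)$.*

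*Proof.* Put $\Lambda_n(J):=n-\Sigma_n^J(1)$, which decreases as $J$ grows. On escape, $\Lambda_n(J)/n\to1$. Otherwise $\Sigma_n^J(f)/\Sigma_n^J(1)\to\pi^J(f)/\pi^J(1)$, and

$$
\Big|n^{-1}\sum_{k<n}f(Y_k)-\frac{\Sigma_n^J(f)}{\Sigma_n^J(1)}\Big|\le\frac{2\|f\|_\infty\Lambda_n(J)}{n}.
$$

By (2.1), $\pi^J(f)/\pi^J(1)\to\pi(f)$ as $J\uparrow I$. It therefore suffices to prove

$$
\inf_J\limsup_n\Lambda_n(J)/n=0\quad\text{a.s.}, \tag{3.3}
$$

or, for the last assertion, the same statement for $\mathbb E_\xi\Lambda_n(J)$.

In case (a), take $J=I$.

In case (b), stationarity gives $T_n(\mathsf C_{i_0})/n\to\vartheta$ almost surely, with $\mathbb E\vartheta=m_{i_0}$. On escape $\vartheta=0$. Otherwise $1\ge\Sigma_n^J(1)/n\to\vartheta\,\pi^J(1)/m_{i_0}$ for all $J$, so $\vartheta\le m_{i_0}$. It follows that $\vartheta=m_{i_0}$ almost surely, which gives (3.3).

In case (c), let $u_\ell(x):=\mathbf 1_{\mathsf C^c}(x)\,\mathbb P_x^P(\sigma_{\mathsf C}>\ell)$, a $\mathcal G$-measurable function. Lemma A.1 and the bound $u_\ell\le\delta+\mathbf 1\{u_\ell>\delta\}$ yield

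$$
\limsup_n\Lambda_n(J)/n\le K(\ell+1)\,\pi(\mathsf C\setminus\mathsf C_J)^\eta+\delta+K\pi(u_\ell>\delta)^\eta .
$$

Let $J\uparrow I$, then $\ell\to\infty$, then $\delta\to0$. The same computation applies to expectations. ∎

## 4. A sharp threshold for infinitely many regions

Case (b) of Theorem 3.2 is of little practical use, since under $\check\pi$ the bookmarks are coupled through the tree weights in (2.2). The natural idealized initialization is

$$
\xi_\star:=\pi\otimes\bigotimes_{i\in I}\pi_i,
$$

under which every local chain is already at equilibrium and a bookmark can be created when its region is first entered. From now on, $\mathbb P:=\mathbb P_{\xi_\star}$.

Write $c(\mathrm dx,\mathrm dy):=\pi(\mathrm dx)P(x,\mathrm dy)$ and $\mathcal D(f):=\frac12\int\{f(x)-f(y)\}^2\,\mathrm dc$. For $\gamma,\epsilon\in(0,1]$, consider the following conditions.

**(A3)** The kernel $P$ is $\pi$-reversible, and $\mathcal D(f)\ge\gamma\operatorname{Var}_\pi(f)$ for every $\mathcal G$-measurable $f\in L^2(\pi)$.

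**(A4)** For all $i\in I$ and $x\in\mathsf C_i$, $Q_i(x,\cdot)\ge\epsilon\pi_i$.

The operator $S$ has the same nonzero spectrum as $\Pi P\Pi$. For reversible $P$, condition (A3) thus says that the memoryless process has right spectral gap at least $\gamma$. It holds for every choice of regions if $P$ itself has gap $\gamma$.

**Theorem 4.1.** *Assume (A1)–(A4), with $\epsilon\ge1/44$ and $\gamma>\gamma_c(\epsilon)$. There are $K,\eta>0$, depending only on $\gamma$ and $\epsilon$, such that for all $\mathsf A\in\mathcal G$, $n\ge1$ and $\delta>0$,*

$$
\mathbb P\big(T_n(\mathsf A)/n\ge K\pi(\mathsf A)^\eta+\delta\big)\le\frac{K^2}{n\delta^2}. \tag{4.1}
$$

*Moreover, the strong law holds under $\xi_\star$.*

**Theorem 4.2.** *Let $\epsilon\in(0,1)$ and $0<\gamma\le\gamma_c(\epsilon)$. There is a sampler on a countable space, partitioned into two-point regions, that satisfies (A1)–(A4) with $Q_i(x,\cdot)=\epsilon\pi_i+(1-\epsilon)\delta_x$ and has the following property under $\xi_\star$.*

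*(i) If $\gamma<\gamma_c(\epsilon)$, it escapes almost surely, although $P$ is geometrically ergodic.*

*(ii) If $\gamma=\gamma_c(\epsilon)$, then $\liminf_nT_n(\mathsf C_i)/n=0$ almost surely for some $i$.*

Since $\gamma_c$ is decreasing and $\gamma_c(1/44)>0.7$, the two theorems combine as follows.

**Corollary 4.3.** *Suppose that $\gamma\le0.7$ or $\epsilon\ge1/44$. The strong law holds under $\xi_\star$ for every sampler satisfying (A1)–(A4) if and only if $\gamma>\gamma_c(\epsilon)$.*

**Remark 4.4.** Let $\epsilon<1$ and $\gamma\le0.7$. Replacing $Q_i$ by $Q_i^k$ replaces $1-\epsilon$ by $(1-\epsilon)^k$, and the kernels of Theorem 4.2 keep their form. Hence $k$ local steps per teleportation guarantee consistency exactly when

$$
(1-\epsilon)^k<\frac{2\sqrt{\gamma(2-\gamma)}}{1+\sqrt{\gamma(2-\gamma)}} .
$$

As $\gamma\to0$, the smallest such $k$ is asymptotic to $\log(1/\gamma)/(2|\log(1-\epsilon)|)$.

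**Remark 4.5.** The strong law of Theorem 4.1 extends to every $\xi\ll\xi_\star$, so exact initial draws can be replaced by burn-in. It suffices that the coordinates be independent, that the law of $Y_0$ be absolutely continuous with respect to $\pi$, and that $Z_0^i\sim\nu_iQ_i^{k_i}$ with $\nu_i\ll\pi_i$ and $\sum_i(1-\epsilon)^{k_i}<\infty$. Indeed, by the Borel–Cantelli lemma, all but finitely many bookmarks then refresh during their burn-in.

### 4.1. Consistency above the threshold

In a rarely visited region, only a few stack entries are used, and their number depends on the entries themselves. Nothing averages out there. We show that the resulting distortion of the transitions is at most a factor $L:=1/\epsilon$. We then test the distorted dynamics against the logarithm of its own occupation density.

Decreasing $\epsilon$ slightly if necessary, assume $\epsilon<1$. Write $Q_i=\epsilon\pi_i+(1-\epsilon)Q_i'$, so that $\pi_iQ_i'=\pi_i$. Under $\xi_\star$, the successive states used in $\mathsf C_i$, together with the candidates drawn from them, can be generated by concatenating independent *blocks*

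$$
(x_1,x_1^\star),\dots,(x_G,x_G^\star).
$$

Here $G$ is geometric with mean $L$, $(x_l)$ is an independent stationary $Q_i'$-chain, and $x_l^\star\sim P(x_l,\cdot)$. If $k=0$ or $Y_k\notin\mathsf C$, we regard $(Y_k,Y_{k+1}^\star)$ as a block of length one. Let $O_k$ be the indicator that a block is *opened* at time $k$, meaning that its first entry is used.

Fix $n\ge1$ and an event $B$ of positive probability. Put

$$
W:=1+\mathbf 1_B/\mathbb P(B),\qquad\Delta:=\sqrt{n/\mathbb P(B)}.
$$

Define a finite, nonnegative, $\mathcal G$-measurable function $a$ by

$$
\pi(a\mathbf 1_{\mathsf A})=\mathbb E\Big[W\sum_{k<n}O_k\mathbf 1_{\mathsf A}(Y_k)\Big],\qquad\mathsf A\in\mathcal G.
$$

This density exists because every piece of the trajectory follows $P$ from $\pi$ or from some $\pi_i$, and so avoids any given $\pi$-null set. Since $\mathbb EW=2$, we have $\pi(a)\le2n$.

**Lemma 4.6.** *Let $\phi$ be $\mathcal G\otimes\mathcal G$-measurable, with $\|\phi\|_a^2:=\int a(x)\phi(x,y)^2\,\mathrm dc<\infty$. Then*

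$$
\mathbb E\Big[W\sum_{k<n}\phi(Y_k,Y_{k+1})\Big]\le\int a(x)\,(L\phi_+-\phi_-)(x,y)\,\mathrm dc+L\sqrt{2/\mathbb P(B)}\,\|\phi\|_a .
$$

*Proof.* If a block is opened at time $k$, set

$$
U_k:=\phi(x_1,x_1^\star)+\sum_{l=2}^G\phi_+(x_l,x_l^\star),
$$

and otherwise set $U_k:=0$. We have $\phi(Y_k,Y_{k+1})=\phi(Y_k,Y_{k+1}^\star)$, and the first entry of an opened block is always used. Hence, pathwise,

$$
\sum_{k<n}\phi(Y_k,Y_{k+1})\le\sum_{k<n}U_k .
$$

Let $\mathcal F_k$ be generated by $Y_0^{-1}(\mathcal G)$ and by the entire blocks opened before time $k$. Then $O_k$ and all $\mathcal G$-measurable functions of $Y_k$ are $\mathcal F_k$-measurable, and $U_k$ is $\mathcal F_{k+1}$-measurable. Given $\mathcal F_k$, a block opened at time $k$ satisfies $\mathbb EG\le L$ and $\mathbb EG^2\le2L^2$. Given also $G$, each of its candidates has law $\Pi P(Y_k,\cdot)$. Therefore

$$
\begin{aligned}
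\mathbb E[U_k\mid\mathcal F_k]&\le O_k\int\Pi P(Y_k,\mathrm dy)\,(L\phi_+-\phi_-)(Y_k,y),\\
\mathbb E[U_k^2\mid\mathcal F_k]&\le2L^2O_k\int\Pi P(Y_k,\mathrm dy)\,\phi(Y_k,y)^2 .
\end{aligned}
$$

The measure $\pi(\mathrm dx)\Pi P(x,\mathrm dy)$ agrees with $c$ on $\mathcal G\otimes\mathcal G$. Multiplying the first bound by $W$, summing over $k$ and taking expectations thus gives the integral in the statement.

Since $W\ge1$, the second bound shows that the centered martingale sum $\mathcal M:=\sum_{k<n}(U_k-\mathbb E[U_k\mid\mathcal F_k])$ satisfies $\mathbb E\mathcal M^2\le2L^2\|\phi\|_a^2$. Finally,

$$
\mathbb E[W\mathcal M]=\mathbb E[\mathcal M\mathbf 1_B]/\mathbb P(B)\le\{\mathbb E\mathcal M^2/\mathbb P(B)\}^{1/2}. \qquad∎
$$

The constant $\gamma_c=\gamma_c(\epsilon)$ enters through Lemma A.2. That lemma provides $\kappa,M>0$, depending only on $\epsilon$, such that for all $u\ge v>0$,

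$$
u\min\{\log(u/v),M\}-Lv\log(u/v)\ \ge\ \kappa\big\{(\sqrt u-\sqrt v)^2-\gamma_c(u+v)\big\}. \tag{4.2}
$$

*Proof of Theorem 4.1.* All constants below depend only on $\gamma$ and $\epsilon$. Choose $\beta\in(0,1)$ with $\gamma(1-\beta)^2>\gamma_c$, and put $r_0:=2n/\beta$. For $r\ge r_0$, define

$$
b:=\max(a,r),\qquad h:=\log(b/r),\qquad\phi(x,y):=\max\{h(y)-h(x),-M\}.
$$

*Step 1: an upper bound from the dynamics.* We use the inequality $\log^2t\le t$ for $t\ge1$. If $h(y)>h(x)$, then $a(x)\phi^2\le b(y)=a(y)$. Otherwise $\phi^2\le M^2$. Thus $\|\phi\|_a^2\le2n(1+M^2)$.

Similarly $\pi(h^2)\le\pi(a)/r\le1$. Since $Y_0\sim\pi$, the Cauchy–Schwarz inequality gives $\mathbb E[Wh(Y_0)]\le2\Delta$. Moreover,

$$
\sum_{k<n}\phi(Y_k,Y_{k+1})\ge h(Y_n)-h(Y_0)\ge-h(Y_0).
$$

Lemma 4.6 therefore yields

$$
\int a(x)\,(\phi_--L\phi_+)(x,y)\,\mathrm dc\le K_0\Delta,\qquad K_0:=2+2L\sqrt{1+M^2}. \tag{4.3}
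$$

*Step 2: a lower bound from reversibility.* As $c$ is symmetric, the integral in (4.3) equals

$$
\int_{\{b(x)>b(y)\}}\Big[a(x)\min\Big\{\log\frac{b(x)}{b(y)},M\Big\}-La(y)\log\frac{b(x)}{b(y)}\Big]\mathrm dc .
$$

On this domain $a(x)=b(x)$ and $a(y)\le b(y)$. Put $f:=\sqrt b-\sqrt r$. By (4.2), the integral is at least

$$
\kappa\Big\{\mathcal D(f)-\gamma_c\int_{\{b(x)\ne b(y)\}}b(x)\,\mathrm dc\Big\}
\ge\kappa\big\{\mathcal D(f)-\gamma_c\,\pi(a\mathbf 1_{\{a>r\}})-\gamma_c\,r\,\pi(a>r)\big\}. \tag{4.4}
$$

For the last inequality, note that if $b(x)\ne b(y)$ and $a(x)\le r$, then $b(x)=r$ and $a(y)>r$.

The function $f$ is $\mathcal G$-measurable and vanishes outside $\{a>r\}$, a set of measure at most $\beta$. On that set, $f^2\ge(1-\beta)a-r/\beta$. By (A3),

$$
\mathcal D(f)\ge\gamma(1-\beta)\pi(f^2)\ge\gamma(1-\beta)^2\,\pi(a\mathbf 1_{\{a>r\}})-r\,\pi(a>r)/\beta .
$$

Combining this with (4.3), (4.4) and the choice of $\beta$, we find $K_1\ge1$ such that

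$$
\pi(a\mathbf 1_{\{a>r\}})\le K_1\{r\,\pi(a>r)+\Delta\},\qquad r\ge r_0. \tag{4.5}
$$

*Step 3: self-improvement.* We integrate (4.5), in the manner of Gehring's lemma [8]. The function $\Phi(r):=\pi((a-r)_+)$ is absolutely continuous, with $\Phi'(r)=-\pi(a>r)$ almost everywhere. By (4.5), $\Phi-K_1\Delta\le-K_1r\Phi'$. Hence $r^{1/K_1}\{\Phi(r)-K_1\Delta\}$ is nonincreasing on $[r_0,\infty)$, and

$$
\Phi(r)\le K_1\Delta+2n(r_0/r)^{1/K_1}.
$$

Let $\mathsf A\in\mathcal G$. We may assume $\pi(\mathsf A)>0$. Taking $r=r_0\pi(\mathsf A)^{-1/2}$ and $\eta:=1/(2K_1)$ gives

$$
\pi(a\mathbf 1_{\mathsf A})\le r\pi(\mathsf A)+\Phi(r)\le(2/\beta+2)\,n\,\pi(\mathsf A)^\eta+K_1\Delta .
$$

Now apply Lemma 4.6 to the function $(x,y)\mapsto\mathbf 1_{\mathsf A}(x)$. For a suitable $K$,

$$
\mathbb E[T_n(\mathsf A)\mid B]\le\mathbb E[WT_n(\mathsf A)]\le L\,\pi(a\mathbf 1_{\mathsf A})+2L\Delta\le K\{n\pi(\mathsf A)^\eta+\Delta\}.
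$$

*Step 4: choice of the event.* The constant $K$ does not depend on $B$. If the event in (4.1) has positive probability, take it as $B$. Then $n\delta\le K\sqrt{n/\mathbb P(B)}$, which is (4.1).

The Borel–Cantelli lemma along $n=2^j$ and the monotonicity of $T_n(\mathsf A)$ give $\limsup_nT_n(\mathsf A)/n\le2K\pi(\mathsf A)^\eta$ almost surely. Since (A4) makes each $Q_i$ ergodic, Theorem 3.2(c) completes the proof. ∎

### 4.2. Failure at and below the threshold

The counterexamples live on trees. Reading a branching process off the initial stack entries is an idea from the study of rotor walks; see Angel and Holroyd [2].

*Proof of Theorem 4.2.* Let $\mathbb T$ be a countable tree without leaves, with root $\varnothing$. Write $w^-$ for the parent of $w$, and let $\rho_v$ be a positive probability vector on the children of $v$. Fix $q\in(0,1/2)$ and set

$$
\mathsf E:=\mathbb T\times\{\uparrow,\downarrow\},\qquad\mathsf C_v:=\{v\}\times\{\uparrow,\downarrow\},\qquad\pi_v(v,\uparrow):=q,\qquad m_w:=\frac{q}{1-q}\,\rho_{w^-}(w)\,m_{w^-}.
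$$

Generation $l$ has mass $m_\varnothing\{q/(1-q)\}^l$, so $m$ can be normalized. Let $P_0$ send

- $(v,\uparrow)$ to $(w,\downarrow)$, where $w\sim\rho_v$;
- $(w,\downarrow)$ to $(w^-,\uparrow)$, for $w\ne\varnothing$;
- $(\varnothing,\downarrow)$ to itself.

This kernel is $\pi$-reversible and satisfies (A1).

Let $f$ be a square-integrable function of the vertex with $f(\varnothing)=0$, and let $t:=\sqrt{q/(1-q)}$. Then

$$
\langle f,P_0f\rangle_\pi
=2\sum_{w\ne\varnothing}(1-q)m_wf(w)f(w^-)
\le\sum_{w\ne\varnothing}(1-q)m_w\{tf(w)^2+t^{-1}f(w^-)^2\}
=2\sqrt{q(1-q)}\,\pi(f^2).
$$

Subtracting $f(\varnothing)$ from a general $f$ shows that $P_0$ satisfies (A3) with constant $\gamma_q:=1-2\sqrt{q(1-q)}$.

Let $\nu$ be the number of $\uparrow$ entries preceding the first $\downarrow$ in a stack. For $k\ge1$ we have $\mathbb P(\nu\ge k)=q\{1-\epsilon(1-q)\}^{k-1}$, so

$$
\mathbb E\nu=\frac{q}{\epsilon(1-q)} .
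$$

Since $\gamma_q=\gamma_c(q/(1-q))$, it follows that $\mathbb E\nu>1$ if $\gamma_q<\gamma_c(\epsilon)$, and $\mathbb E\nu=1$ if $\gamma_q=\gamma_c(\epsilon)$.

*(i)* Choose $q$ with $\gamma<\gamma_q<\gamma_c(\epsilon)$. Let $\mathbb T$ be the $d$-ary tree, let each $\rho_v$ be uniform, and take $P:=(1-\delta)P_0+\delta\Pi$ with $\delta>0$ small. Then (A1) holds, and (A3) holds with constant $(1-\delta)\gamma_q\ge\gamma$.

To see that $P$ is geometrically ergodic, let $\mathcal D_0$ be the Dirichlet form of $P_0$. For every $f\in L^2(\pi)$,

$$
\mathcal D(f)=(1-\delta)\mathcal D_0(f)+\delta\|f-\Pi f\|^2,\qquad
\gamma_q\operatorname{Var}_\pi(\Pi f)\le\mathcal D_0(\Pi f)\le2\mathcal D_0(f)+4\|f-\Pi f\|^2 .
$$

Thus $\mathcal D(f)$ dominates a positive multiple of $\operatorname{Var}_\pi(f)=\operatorname{Var}_\pi(\Pi f)+\|f-\Pi f\|^2$. The spectrum of $P$ is also bounded below by $-(1-\delta)$, so $P$ has an absolute spectral gap.

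For $v\ne\varnothing$, call a child of $v$ *open* if it appears as a destination in the stack of $v$ before $v^-$ does. For $\delta=0$, the mean number of open children is $d\,\mathbb E[1-(1-1/d)^\nu]$, which tends to $\mathbb E\nu>1$ as $d\to\infty$. Fix $d\ge2$ such that this mean exceeds one. Passing to $\delta>0$ replaces each destination by $v$, independently with probability $\delta$. The mean therefore still exceeds one for small $\delta$.

The stacks are independent, so the descendants reached from a vertex through open children form a supercritical Galton–Watson tree. As $\mathbb T$ has infinitely many disjoint subtrees, there is almost surely a ray $v_0,v_1,\dots$ in which each $v_{l+1}$ is an open child of $v_l$.

Let $\tau_l$ be the first time at which an entry of the stack of $v_l$ with destination $v_l^-$ is used. Suppose $\tau_l<\infty$. Before that time the sampler has moved from $v_l$ to $v_{l+1}$ and has come back, so $\tau_{l+1}<\tau_l$. There is no infinite decreasing sequence of positive integers, so $\tau_0=\infty$. Hence $\mathsf C_{v_0}$ is visited finitely often, and Proposition 3.1 shows that the sampler escapes.

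*(ii)* Take $P=P_0$ and $\gamma_q=\gamma_c(\epsilon)$. Divide the non-root vertices into groups $j=1,2,\dots$. Group $j$ consists of $d_j$ children of the root, each with $\rho_\varnothing$-probability $2^{-j}/d_j$, together with their descendants. Every vertex of the group has $d_j$ equally likely children.

To choose $d_j$, consider an idealized sampler started at the root, in which each $\uparrow$ entry leads to a new vertex. Each trip from the root into group $j$ is then a depth-first exploration of a Galton–Watson tree with offspring law $\nu$. This tree is critical, so its size is finite almost surely and has infinite mean.

Let $V_j(N)$ be the total size of the trees in group $j$ generated by the first $N$ entries of the root's stack. Its law does not involve the degrees. A limiting fraction $q2^{-j}$ of these entries leads to group $j$, so $V_j(N)/N\to\infty$ almost surely. Choose $N_j$ with

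$$
\mathbb P\big(V_j(N_j)\ge jN_j\big)\ge1-2^{-j},
$$

and put $d_j:=2^j(jN_j)^2$.

In the actual sampler, $Y_0$ lies in group $j$ with probability at most $2^{-j}$. Otherwise, the trips into that group can be coupled with the idealized ones until an $\uparrow$ move reaches a vertex of the group that has already been visited. Among the first $jN_j$ such moves into vertices of the group, this happens with probability at most $(jN_j)^2/d_j=2^{-j}$.

Hence, with probability at least $1-3\cdot2^{-j}$, entry $N_j+1$ of the root's stack is not used before time $jN_j$. On that event $T_{jN_j}(\mathsf C_\varnothing)\le N_j+1$. The Borel–Cantelli lemma gives $\liminf_nT_n(\mathsf C_\varnothing)/n=0$ almost surely. ∎

## 5. Revisiting the threshold without reversibility

If $P$ contracts all centered functions, and not only those that are constant on the regions, then reversibility, Doeblin's condition and the restriction on $\epsilon$ can all be dropped. The price is a weaker mode of convergence. We do not claim that the constant is optimal under these hypotheses. Below, $L^2_0$ denotes the space of centered square-integrable functions.

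**Theorem 5.1.** *Assume (A1) and (A2). Let $\gamma,\epsilon\in(0,1]$ satisfy $\gamma>\gamma_c(\epsilon)$, and suppose that*

$$
\|P\|_{L_0^2(\pi)}\le1-\gamma,\qquad\sup_{i\in I}\|Q_i\|_{L_0^2(\pi_i)}\le1-\epsilon .
$$

*Under $\xi_\star$, the density $g_n$ of $\sum_{k=1}^n\mathbb P(Y_k\in\cdot)$ with respect to $\pi$ satisfies*

$$
\|g_n\|_{L^2(\pi)}\le\frac{n}{\gamma-\gamma_c(\epsilon)}, \tag{5.1}
$$

*and the convergence (3.1) holds in $L^1(\mathbb P)$.*

*Proof.* Fix $i$, and let $N\le n$ be the number of entries of stack $i$ used by time $n$. On $\mathsf C_i$,

$$
g_n\pi=\sum_{l=1}^n\mathbb P(N\ge l,\ Z^i(l)\in\cdot).
$$

In particular $g_n\le n/m_i$ there. The event $\{N\ge l\}$ is determined by the initial segment, the other stacks and the first $l-1$ entries of stack $i$. Hence, on $\mathsf C_i$,

$$
g_n=\mathbb P(N\ge1)/m_i+Q_i^*\tilde g,\qquad\text{where}\quad\tilde g\pi:=\sum_{l\ge1}\mathbb P(N\ge l+1,\ Z^i(l)\in\cdot),
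$$

and $Q_i^*$ is the adjoint of $Q_i$. Note that $0\le\tilde g\le g_n$, so $|2\tilde g-g_n|\le g_n$.

Write $\operatorname{sd}_i$ and $\|\cdot\|_i$ for the standard deviation and the $L^2$ norm under $\pi_i$. Then

$$
2\operatorname{sd}_i(g_n)\le(1-\epsilon)\operatorname{sd}_i(2\tilde g)\le(1-\epsilon)\{\operatorname{sd}_i(g_n)+\|g_n\|_i\}.
$$

Thus $\operatorname{sd}_i(g_n)\le\frac{1-\epsilon}{1+\epsilon}\|g_n\|_i$, which is equivalent to

$$
\pi_i(g_n)\ge\frac{2\sqrt\epsilon}{1+\epsilon}\,\|g_n\|_i=(1-\gamma_c)\|g_n\|_i .
$$

Square this, multiply by $m_i$ and sum over $i$. Since $\Pi g_n=g_n$ outside $\mathsf C$, we obtain $(1-\gamma_c)\|g_n\|\le\|\Pi g_n\|$ in $L^2(\pi)$.

The laws of $Y_k$ and $Y_k^\star$ agree on $\mathcal G$, so $\Pi g_n=\Pi P^*(1+g_{n-1})$, where $g_0=0$. The function $1+g_{n-1}$ has mean $n$. Therefore

$$
(1-\gamma_c)\|g_n\|\le n+(1-\gamma)\|g_{n-1}\|,
$$

and (5.1) follows by induction. The Cauchy–Schwarz inequality then gives $\mathbb ET_n(\mathsf A)\le1+n\sqrt{\pi(\mathsf A)}/(\gamma-\gamma_c)$. The norm bound makes each $Q_i$ ergodic, so the last assertion of Theorem 3.2 applies. ∎

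## Appendix A. Technical lemmas

**Lemma A.1.** *In the setting of Section 3, for every finite $J$ and every $\ell\ge1$,*

$$
\Lambda_n(J)\le(\ell+1)\{1+T_n(\mathsf C\setminus\mathsf C_J)\}+\sum_{k<n}u_\ell(Y_k)+e_n,
$$

*where $e_n/n\to0$ almost surely and in $L^1$.*

*Proof.* Let $F_k$ be the indicator that $Y_k,\dots,Y_{k+\ell}$ all lie outside $\mathsf C$. The times counted by $\Lambda_n(J)$ belong to at most $1+T_n(\mathsf C\setminus\mathsf C_J)$ pieces of the trajectory, namely the initial segment and the excursions from stacks outside $J$. In each piece, only the first time and the last $\ell$ times can have $F_k=0$. This proves the inequality with $e_n:=\sum_{k<n}\{F_k-u_\ell(Y_k)\}$.

The conditional expectation of $F_k$ given $(Y_j,Z_j)_{j\le k}$ is $u_\ell(Y_k)$. Along each residue class modulo $\ell$, the summands of $e_n$ are therefore bounded martingale differences, and the martingale strong law applies. ∎

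**Lemma A.2.** *Let $1/44\le\epsilon<1$ and $L=1/\epsilon$. There are $\kappa,M>0$ such that (4.2) holds for all $u\ge v>0$.*

*Proof.* By homogeneity, take $v=1$ and $u=t^2$ with $t\ge1$. Put $s:=\sqrt L$ and

$$
\chi(t):=\frac{(t+s)\log t}{t-1/s}.
$$

We first show that $\chi$ is nondecreasing on $[1,\infty)$. With $t=\mathrm e^x$ and $s=\mathrm e^\theta$, differentiation gives

$$
\tfrac12(t-1/s)^2\chi'(t)=\sinh x+\sinh\theta-x\cosh\theta .
$$

The right-hand side is minimized over $x\ge0$ at $x=\theta$, where it equals $(2\tanh\theta-\theta)\cosh\theta$. The function $2\tanh\theta-\theta$ is concave on $[0,\infty)$, vanishes at $0$ and is positive at $1.9$. Since $\theta\le\frac12\log44<1.9$, the claim follows.

As $1-\gamma_c=2s/(1+s^2)$, we have

$$
(t-1)^2-\gamma_c(t^2+1)=(1-\gamma_c)(t-s)(t-1/s).
$$

By monotonicity, $(t-s)\chi(t)\ge(t-s)\chi(s)$. With $\kappa:=2\chi(s)/(1-\gamma_c)$, it follows that

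$$
(u-L)\log u=2(t-s)(t-1/s)\chi(t)\ge\kappa\{(t-1)^2-\gamma_c(t^2+1)\}.
$$

This is (4.2) when $\log u\le M$. Now take $M:=L+\kappa$. If $\log u>M$, the left-hand side of (4.2) is $Mu-L\log u\ge\kappa u$, while the right-hand side is at most $\kappa u$. ∎

## References

[1] Anantharam, V. and Tsoucas, P. (1989). A proof of the Markov chain tree theorem. *Statist. Probab. Lett.* **8** 189–192.

[2] Angel, O. and Holroyd, A. E. (2011). Rotor walks on general trees. *SIAM J. Discrete Math.* **25** 423–446.

[3] Azar, Y., Broder, A. Z., Karlin, A. R., Linial, N. and Phillips, S. (1996). Biased random walks. *Combinatorica* **16** 1–18.

[4] Chan, S. H. Recurrence of horizontal-vertical walks. arXiv:2012.10811.

[5] Chan, S. H., Greco, L., Levine, L. and Li, P. Random walks with local memory. arXiv:1809.04710.

[6] Dinner, A. R., Thiede, E. H., Van Koten, B. and Weare, J. (2020). Stratification as a general variance reduction method for Markov chain Monte Carlo. *SIAM/ASA J. Uncertain. Quantif.* **8** 1139–1188.

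[7] Douc, R., Oliviero Durmus, A., Enfroy, A. and Olsson, J. Boost your favorite Markov chain Monte Carlo sampler using Kac's theorem: the Kick-Kac teleportation algorithm. arXiv:2201.05002.

[8] Gehring, F. W. (1973). The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Math.* **130** 265–277.

[9] Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* **82** 711–732.

[10] Holroyd, A. E. and Propp, J. Rotor walks and Markov chains. arXiv:0904.4507.

[11] Kaiser, R., Levine, L. and Sava-Huss, E. Locally Markov walks on finite graphs. arXiv:2412.13766.

[12] Kosygina, E. and Peterson, J. (2017). Excited random walks with Markovian cookie stacks. *Ann. Inst. Henri Poincaré Probab. Stat.* **53** 1458–1497.

[13] Olesker-Taylor, S., Sauerwald, T. and Sylvester, J. Time-biased random walks and robustness of expanders. arXiv:2412.13109.

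[14] Wilson, D. B. (1996). Generating random spanning trees more quickly than the cover time. In *Proceedings of the 28th ACM Symposium on Theory of Computing* 296–303.
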